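# A Prékopa-type theorem for the eigenvalues of singular and nonsingular beta $F$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how the eigenvalue distribution of a beta $F$-matrix depends on the population covariance matrices. Let $A$ and $B$ be independent central real, complex or quaternion Wishart matrices with covariance matrices $\Sigma_1$ and $\Sigma_2$, where $B$ is nonsingular. We prove that the probability that the logarithms of the nonzero eigenvalues of $AB^{-1}$ lie in a permutation-symmetric convex set is log-concave in the logarithms of the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. When $A$ is singular, the set is also required to be decreasing. The theorem applies to the distribution function of the largest eigenvalue in both cases, and it identifies the least favorable alternatives with a given determinant. In the nonsingular case, a test of $\Sigma_1=\Sigma_2$ with such an acceptance region is unbiased if and only if one scalar equation holds under the null hypothesis.

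## 1 Introduction

The power of an invariant test for the equality of two normal covariance matrices is determined by the non-null distribution of the eigenvalues of an $F$-matrix. This distribution depends on the population roots $\delta_1,\dots,\delta_m$, which are the eigenvalues of $\Sigma=\Sigma_1\Sigma_2^{-1}$. Khatri [10] obtained the density of the largest eigenvalue as a series of zonal polynomials. Hashiguchi et al. [9] evaluated its distribution function by the holonomic gradient method. Shimizu and Hashiguchi [15] derived the distribution function for a singular real, complex or quaternion $F$-matrix, using heterogeneous hypergeometric functions. These formulas give the power at a specified alternative, but the shape of the power function is hard to read from them.

The shape has been studied for particular classes of tests. Anderson and Das Gupta [1] showed that one-sided tests have power increasing in each $\delta_i$. Sugiura and Nagao [17] proved that the modified likelihood ratio test is unbiased. Srivastava et al. [16] showed that its power increases when the largest population root increases from one or the smallest decreases from one. Roy [14] proposed the two-sided test based on the two extreme eigenvalues. Chu and Pillai [3] derived local unbiasedness conditions for this and other tests, and tabulated their power for $m=2$.

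A stronger kind of property is known in convex geometry. Cordero-Erausquin et al. [4] proved that the Gaussian measure of an origin-symmetric convex set is log-concave in the logarithms of the coordinate variances. This covers one-sample tests whose acceptance regions are convex in the data matrix. Cordero-Erausquin and Rotem [5] extended it to a class of rotation-invariant measures that contains the multivariate $t$ distributions, which correspond to $F$-matrices of rank one. These results do not cover $F$-matrices of higher rank, or two-sided tests, whose acceptance regions are not convex in the data.

In this paper, we prove log-concavity in $\log\delta_1,\dots,\log\delta_m$ for $F$-matrices of every dimension and rank. The acceptance region has to be symmetric and convex in the *logarithms of the sample eigenvalues*, and also decreasing in the singular case. The proof uses the broken-arrow recursion of Dubbs et al. [6] and Forrester [8]. It also uses Prékopa's theorem in logarithmic coordinates, a device applied to unconditional sets in [4]. The new observation is that each step of the recursion is convex, in the sense of majorization, in those coordinates.

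In Section 2, we fix the notation and prove this convexity. In Section 3, we prove the main theorem and apply it to the largest eigenvalue and to hypergeometric functions. In Section 4, we characterize the unbiased tests in this class and give a numerical example.

## 2 Log-concave functions and broken-arrow matrices

In this section, we collect the tools for the main proof. Let $\mathbb F_\beta=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, and put
$$d=(m-1)\beta/2+1.$$
A standard Gaussian variable in $\mathbb F_\beta$ has $\beta$ independent $N(0,1/\beta)$ components.

For a positive integer $n$ and $\Sigma>0$, the beta-Wishart distribution $W_m^\beta(n,\Sigma)$ is the law of $\Sigma^{1/2}XX^*\Sigma^{1/2}$, where the $m\times n$ matrix $X$ has independent standard Gaussian entries. For every real $n>m-1$, it is the law with density proportional to
$$|\Sigma|^{-n\beta/2}|W|^{n\beta/2-d}\,\mathrm{etr}\Bigl(-\frac\beta2\Sigma^{-1}W\Bigr),\qquad W>0.$$
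We call $n>m-1$ the *nonsingular case* and $n\in\{1,\dots,m-1\}$ the *singular case*. The rank is denoted by $s$, so that $s=m$ and $s=n$, respectively.

A function $f\ge0$ is log-concave if
$$f(\lambda z+(1-\lambda)z')\ge f(z)^\lambda f(z')^{1-\lambda},\qquad 0<\lambda<1.$$
Let $\mathcal L_s$ be the class of bounded Borel functions $f(y,\theta)\ge0$ that are jointly log-concave in $(y,\theta)$ and symmetric in the components of $y\in\mathbb R^s$. Here $\theta$ is an auxiliary real vector of any length, possibly absent. Let $\mathcal L_s^{\downarrow}$ be the subclass of functions that are nonincreasing in each $y_i$. A set is called symmetric, or decreasing, if its indicator function is symmetric, or nonincreasing in each component.

The following lemma is due to Prékopa [13].

**Lemma 1.** *If $g(z,\eta)$ is a log-concave Borel function on $\mathbb R^a\times\mathbb R^b$ that is integrable in $\eta$ for every $z$, then $\int g(z,\eta)\,d\eta$ is log-concave in $z$.*

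For vectors with components in decreasing order, we write $y\prec_w y'$ if $y_1+\dots+y_l\le y_1'+\dots+y_l'$ for every $l$. We write $y\prec y'$ if, in addition, the total sums are equal. Other vectors are first rearranged.

**Lemma 2.** *The inequality $f(y,\theta)\ge f(y',\theta)$ holds if $f\in\mathcal L_s$ and $y\prec y'$. It also holds if $f\in\mathcal L_s^\downarrow$ and $y\prec_w y'$.*

*Proof.* If $y\prec y'$, then $y$ is a convex combination of permutations of $y'$, which gives the first claim. If $y\prec_w y'$, there is a vector $y''\prec y'$ with $y\le y''$ componentwise, which gives the second. Both facts can be found in Marshall et al. [11, Chapters 4 and 5]. ∎

Let $j\ge0$, and let $r\ge1$ be equal to $j+1$ or $j$. For $v\in\mathbb R^j$ and $u\in\mathbb R^r$, define the $(j+1)\times r$ broken-arrow matrix
$$
N(v,u)=\begin{pmatrix}e^{v_1/2}&&&0\\&\ddots&&\vdots\\&&e^{v_j/2}&0\\ e^{u_1/2}&\cdots&e^{u_j/2}&e^{u_{j+1}/2}\end{pmatrix},\tag{1}
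$$
where the last column is deleted if $r=j$. This matrix has rank $r$. Let $\Phi(v,u)\in\mathbb R^r$ consist of the logarithms of the eigenvalues of $N^\top N$ in decreasing order.

**Lemma 3.** *For $w=(v,u)$, $w'=(v',u')$ and $0<\lambda<1$,*
$$\Phi(\lambda w+(1-\lambda)w')\prec_w\lambda\Phi(w)+(1-\lambda)\Phi(w').\tag{2}$$
*If $r=j+1$, then $\prec_w$ can be replaced by $\prec$.*

*Proof.* Put $M=N(0,0)$. All the entries of (1) can be moved into two diagonal factors:
$$N(v,u)=\mathrm{diag}\bigl(e^{(v_1-u_1)/2},\dots,e^{(v_j-u_j)/2},1\bigr)\,M\,\mathrm{diag}\bigl(e^{u_1/2},\dots,e^{u_r/2}\bigr).$$
For $1\le l\le r$, let $K(w)$ be the $l$th compound matrix of $N(w)$, whose entries are the $l\times l$ minors. By the Cauchy–Binet formula,
$$K(w)=e^{D_1(w)}K(0)e^{D_2(w)},$$
where $D_1(w)$ and $D_2(w)$ are diagonal matrices that depend linearly on $w$. With $\|\cdot\|$ denoting the operator norm,
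$$\Phi_1(w)+\dots+\Phi_l(w)=2\log\|K(w)\|.\tag{3}$$

For any increment $h$, we have
$$K(w-h)^\top K(w+h)=e^{-D_2(h)}K(w)^\top K(w)\,e^{D_2(h)}.$$
The right-hand side has spectral radius $\|K(w)\|^2$. Hence
$$\|K(w)\|^2\le\|K(w-h)\|\,\|K(w+h)\|.$$
The continuous function (3) is therefore midpoint convex, and so it is convex. The vector on the right of (2) is already in decreasing order, so (2) follows.

If $r=j+1$, the sum of all components of $\Phi$ is $2\log\det N=v_1+\dots+v_j+u_{j+1}$. This is linear in $w$, so the two sides of (2) have equal sums. ∎

The next lemma is the recursion of [6, 8]. We include a proof that covers the singular case.

**Lemma 4.** *Let $A\sim W_m^\beta(n,\mathrm{diag}(e^{\xi_1},\dots,e^{\xi_m}))$ and $s_k=\min(k,s)$. Let $y^{(k)}\in\mathbb R^{s_k}$ consist of the ordered logarithms of the nonzero eigenvalues of the leading $k\times k$ block of $A$, with $y^{(0)}$ empty. Then $A$ can be realized so that*
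$$y^{(k)}=\Phi\bigl(y^{(k-1)},\,\xi_k\mathbf 1+\eta^{(k)}\bigr),\qquad k=1,\dots,m,\tag{4}$$
*where $\mathbf 1=(1,\dots,1)$ and the random vectors $\eta^{(k)}\in\mathbb R^{s_k}$ are independent. The density $\rho_k$ of $\eta^{(k)}$ is log-concave, does not depend on $\xi$, and is symmetric in its first $s_{k-1}$ arguments.*

*Proof.* By the Bartlett decomposition (see [12, Section 3.2] and [7, Chapter VII]), we may write $A=LL^*$ with $L=\mathrm{diag}(e^{\xi_k/2})T$. Here $T$ is an $m\times s$ lower trapezoidal matrix with independent entries. Those below the diagonal are standard Gaussian, and $\beta T_{kk}^2\sim\chi^2_{(n-k+1)\beta}$. In the singular case, this follows by applying the Gram–Schmidt process to the first $n$ rows of $X$.

Let $L_k$ consist of the first $k$ rows and first $s_k$ columns of $L$, and put $j=s_{k-1}$. Take a singular value decomposition
$$L_{k-1}=G\,\mathrm{diag}\bigl(e^{y^{(k-1)}_i/2}\bigr)H^*,$$
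where $G^*G=I_j$ and $H$ is a $j\times j$ unitary matrix over $\mathbb F_\beta$. Given the first $k-1$ rows, the row vector $z=(T_{k1},\dots,T_{kj})H$ is standard Gaussian. Hence it is independent of those rows and of $T_{kk}$.

The matrix $L_k$ has the same singular values as the matrix of the shape (1) with diagonal entries $e^{y_i^{(k-1)}/2}$ and last row $e^{\xi_k/2}(z,T_{kk})$. The last column is absent when $k>s$. For $i\le j$, multiply column $i$ on the right by $\bar z_i/|z_i|$ and row $i$ on the left by $z_i/|z_i|$. This replaces $z_i$ by $|z_i|$ and leaves the other entries and the singular values unchanged.

Thus (4) holds with $\eta_i^{(k)}=\log|z_i|^2$ for $i\le j$ and, when $k\le s$, with $\eta^{(k)}_k=\log T_{kk}^2$. These variables are independent. Their densities are proportional to $\exp(a\eta-\beta e^\eta/2)$, where $a=\beta/2$ and $a=(n-k+1)\beta/2$, respectively, and are therefore log-concave. ∎

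## 3 Log-concavity for singular and nonsingular beta $F$-matrices

We first treat one Wishart matrix.

**Theorem 1.** *Let $A\sim W_m^\beta(n,\Sigma)$, where $\Sigma$ has eigenvalues $e^{\xi_1},\dots,e^{\xi_m}$. Let $y\in\mathbb R^s$ consist of the logarithms of the nonzero eigenvalues of $A$. Suppose that $f\in\mathcal L_m$ in the nonsingular case and $f\in\mathcal L_n^\downarrow$ in the singular case. Then*
$$h(\xi,\theta)=\mathrm E_\xi[f(y,\theta)]$$
*belongs to $\mathcal L_m$.*

*Proof.* By unitary invariance, we may assume that $\Sigma$ is diagonal, and $h$ is symmetric in $\xi$. Put $\theta_k=(\xi_{k+1},\dots,\xi_m,\theta)$, so that $\theta_{k-1}=(\xi_k,\theta_k)$. Starting from $f_m=f$, define
$$f_{k-1}(v,\theta_{k-1})=\int_{\mathbb R^{s_k}}f_k\bigl(\Phi(v,\xi_k\mathbf 1+\eta),\theta_k\bigr)\rho_k(\eta)\,d\eta,\qquad v\in\mathbb R^{s_{k-1}}.\tag{5}$$
These functions are bounded and Borel. By Lemma 4, $f_0(\xi,\theta)=h(\xi,\theta)$.

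We show by descending induction that $f_k\in\mathcal L_{s_k}$ for all $k$, and that $f_k\in\mathcal L_{s_k}^\downarrow$ whenever $k>s$. For $k=m$, this is the assumption. Suppose that it holds for some $k\ge1$.

*Log-concavity.* Let $(\bar w,\bar\theta_k)=\lambda(w,\theta_k)+(1-\lambda)(w',\theta_k')$. We claim that
$$
\begin{aligned}
f_k(\Phi(\bar w),\bar\theta_k)&\ge f_k\bigl(\lambda\Phi(w)+(1-\lambda)\Phi(w'),\bar\theta_k\bigr)\\
&\ge f_k(\Phi(w),\theta_k)^\lambda\,f_k(\Phi(w'),\theta_k')^{1-\lambda}.
\end{aligned}
$$
If $k\le s$, the matrix (1) is square and (2) holds with $\prec$. If $k>s$, it holds with $\prec_w$, and $f_k$ is nonincreasing in its first argument. In both cases, Lemma 2 gives the first inequality. The second is the log-concavity of $f_k$.

Since $w=(v,\xi_k\mathbf 1+\eta)$ is linear in $(v,\xi_k,\eta)$, the integrand of (5) is jointly log-concave in $(v,\xi_k,\theta_k,\eta)$. By Lemma 1, $f_{k-1}$ is log-concave.

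*Symmetry.* Applying the same permutation to $v$ and to the first $s_{k-1}$ components of $\eta$ only permutes rows and columns of (1). It changes neither $\Phi$ nor $\rho_k$. Hence $f_{k-1}$ is symmetric in $v$.

*Monotonicity.* If $k>s$, then $N^\top N=\mathrm{diag}(e^{v_i})+cc^\top$, where the vector $c$ does not depend on $v$. Every component of $\Phi$ is then nondecreasing in each $v_i$, so $f_{k-1}$ is nonincreasing in each $v_i$.

This completes the induction, and $f_0=h$ is log-concave. ∎

Now let $A\sim W_m^\beta(n,\Sigma_1)$ and $B\sim W_m^\beta(p,\Sigma_2)$ be independent, where $p>m-1$. Let $q_1\ge\dots\ge q_s$ be the nonzero eigenvalues of the beta $F$-matrix $F=B^{-1/2}AB^{-1/2}$, and let $\delta_1,\dots,\delta_m$ be the eigenvalues of $\Sigma=\Sigma_1\Sigma_2^{-1}$. From now on, we write
$$y=(\log q_1,\dots,\log q_s),\qquad \xi=(\log\delta_1,\dots,\log\delta_m).$$
The following theorem is our main result.

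**Theorem 2.** *Let $\beta\in\{1,2,4\}$ and $p>m-1$. Suppose that $f\in\mathcal L_m$ in the nonsingular case and $f\in\mathcal L_n^\downarrow$ in the singular case. Then $\mathrm E_\xi[f(y,\theta)]$ is jointly log-concave in $(\xi,\theta)$ and symmetric in $\xi$.*

*Proof.* A simultaneous congruence of $A$ and $B$ does not change the $q_i$. We may therefore assume that $\Sigma_1=I_m$ and $\Sigma_2=\mathrm{diag}(e^{-\xi_i})$. Given $B$, the matrix $F$ is distributed as $W_m^\beta(n,B^{-1})$. Let $z$ consist of the logarithms of the eigenvalues of $B$. By Theorem 1,
$$\mathrm E[f(y,\theta)\mid B]=h(-z,\theta),\qquad h\in\mathcal L_m,$$
where $h$ does not depend on $\xi$.

The function $(z,\theta)\mapsto h(-z,\theta)$ also belongs to $\mathcal L_m$. Since $B$ is nonsingular, Theorem 1 applies to it without any monotonicity assumption. Hence $\mathrm E[h(-z,\theta)]$ is symmetric in $\xi$ and log-concave in $(-\xi,\theta)$, and therefore in $(\xi,\theta)$. ∎

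Both theorems extend to unbounded $f$ with finite expectations. Indeed, $\min(f,c)$ is log-concave for every constant $c>0$, and we can let $c\to\infty$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *Let $\mathcal A\subset\mathbb R^s$ be a symmetric convex Borel set, decreasing in the singular case. Then $\Pr_\xi(y\in\mathcal A)$ is log-concave in $\xi$, and*
$$\xi\prec\xi'\quad\Longrightarrow\quad \Pr\nolimits_\xi(y\in\mathcal A)\ge\Pr\nolimits_{\xi'}(y\in\mathcal A).\tag{6}$$
2. *Let $T:\mathbb R^s\to\mathbb R$ be symmetric and convex, and nondecreasing in the singular case. Then $\Pr_\xi(T(y)\le t)$ is jointly log-concave in $(\xi,t)$, and every percentile of $T(y)$ is a convex function of $\xi$.*

*Proof.* For part 1, apply Theorem 2 to the indicator of $\mathcal A$, and then use Lemma 2. For part 2, apply Theorem 2 to the indicator of $\{(y,t):T(y)\le t\}$. For $0<\gamma<1$, the set $\{(\xi,t):\Pr_\xi(T(y)\le t)\ge\gamma\}$ is then convex. It is the epigraph of the $\gamma$-quantile. ∎

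In both the singular and nonsingular cases, part 2 applies to Roy's statistic $\max_i y_i$, the Lawley–Hotelling trace $\sum e^{y_i}$ and Wilks's statistic $\sum\log(1+e^{y_i})$.

For integers $p\ge m>n$, Shimizu and Hashiguchi [15] obtained
$$\Pr(q_1\le x)=C\,|\Sigma|^{-n\beta/2}x^{mn\beta/2}\,{}_2F_1^{(\beta;m,n)}\Bigl(\frac{(n+p)\beta}2,\frac{m\beta}2;\frac{(m+n-1)\beta}2+1;-x\Sigma^{-1},I_n\Bigr),\tag{7}$$
where $C$ does not depend on $x$ or $\Sigma$. The next corollary describes this function and its nonsingular counterpart.

**Corollary 2.** *In both cases, $P(x;\delta)=\Pr(q_1\le x)$ is jointly log-concave in $(\log x,\xi)$. In particular, the heterogeneous hypergeometric function in (7) is log-concave in these variables. If $\delta_m$ is the smallest population root, then*
$$P\bigl(x;\,|\Sigma|\delta_m^{1-m},\delta_m,\dots,\delta_m\bigr)\le P(x;\delta)\le P\bigl(x|\Sigma|^{-1/m};\,1,\dots,1\bigr).\tag{8}$$

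*Proof.* Take $T(y)=\max_i y_i$ in Corollary 1. The factor in front of the hypergeometric function in (7) is log-linear. With $\bar\xi=m^{-1}\sum\xi_i$, we have
$$\bar\xi\mathbf 1\prec\xi\prec\bigl(m\bar\xi-(m-1)\xi_m,\ \xi_m,\dots,\xi_m\bigr).$$
Now (8) follows from (6), because multiplying $\Sigma$ by a constant multiplies $q_1$ by the same constant. ∎

Thus, among alternatives with a given determinant, Roy's test has the smallest power when $\Sigma_1$ is proportional to $\Sigma_2$. Among those with $\Sigma_1\ge\Sigma_2$, it has the largest power when $\Sigma_1-\Sigma_2$ has rank one. By (6), the same holds for every acceptance region in Corollary 1. The upper bound in (8) needs only the null distribution, for which Chiani [2] gave an algorithm when $\beta=1$.

In the nonsingular case, take $\Sigma_1=I_m$ and $\Sigma_2^{-1}=\Sigma=\mathrm{diag}(e^{\xi_i})$. Integrating the density of $W_m^\beta(n,B^{-1})$ with respect to $B$ gives the known density of $F$,
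$$C'\,|\Sigma|^{p\beta/2}|F|^{n\beta/2-d}\,|\Sigma+F|^{-(n+p)\beta/2},\qquad F>0.\tag{9}$$
This leads to a result for hypergeometric functions with more general parameters.

**Corollary 3.** *Let $\beta\in\{1,2,4\}$, $a>(m-1)\beta/2$, $c\ge a+d$ and $\Sigma=\mathrm{diag}(e^{\xi_i})$. Then ${}_1F_1^{(\beta;m)}(a;c;-\Sigma^{-1})$ is log-concave in $\xi\in\mathbb R^m$. If $b>(m-1)\beta$, then so is ${}_2F_1^{(\beta;m)}(a,b;c;-\Sigma^{-1})$.*

*Proof.* By the Euler integrals [7, Chapter XV], the two functions are positive constant multiples of
$$\int_{O<U<I_m}|U|^{a-d}|I_m-U|^{c-a-d}\,k(U)\,(dU),$$
with $k(U)=\mathrm{etr}(-\Sigma^{-1}U)$ and $k(U)=|\Sigma|^b|\Sigma+U|^{-b}$, respectively. The function
$$g(y)=\prod_{i=1}^m(1-e^{y_i})^{c-a-d}\,1\{y_i<0\}$$
belongs to $\mathcal L_m$.

The first integral is proportional to $|\Sigma|^a\,\mathrm E[g(y)]$ under $W_m^\beta(2a/\beta,\beta\Sigma/2)$. The second is proportional to
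$$|\Sigma|^{b/2}\,\mathrm E\bigl[g(y)e^{(a-b/2)\sum y_i}\bigr]$$
under (9) with $n=p=b/\beta$. Theorems 1 and 2 complete the proof. ∎

## 4 Power functions and a numerical example

In this section, we consider tests of $\Sigma_1=\Sigma_2$ that accept when $y\in\mathcal A$. The power function is $\pi(\xi)=1-\Pr_\xi(y\in\mathcal A)$. The test is unbiased if $\pi(\xi)\ge\pi(0)$ for all $\xi\in\mathbb R^m$. The next theorem reduces this requirement to one equation under the null hypothesis.

**Theorem 3.** *Let $\beta\in\{1,2,4\}$ and $n,p>m-1$. Let $\mathcal A\subset\mathbb R^m$ be a symmetric convex Borel set with nonempty interior.*

1. *The test is unbiased if and only if*
$$\mathrm E_0\Bigl[\sum_{i=1}^m\frac{q_i}{1+q_i}\Bigm|y\in\mathcal A\Bigr]=\frac{mn}{n+p}.\tag{10}$$
*In that case, $\pi(t\xi)$ is nondecreasing in $t\ge0$ for every $\xi$.*
2. *If $\mathcal A$ is bounded, then $\log(1-\pi)$ is strictly concave, and exactly one of the regions $\mathcal A+c\mathbf 1$, $c\in\mathbb R$, gives an unbiased test. The power of that test is strictly increasing along every ray from $\xi=0$.*

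*Proof.* Put $\ell=\log(1-\pi)$. It is finite because the density (9) is positive, and it is symmetric and concave by Theorem 2.

Along $\xi=t\mathbf 1$, the logarithmic derivative of (9) with respect to $t$ is bounded. At $t=0$, it equals
$$\frac\beta2\Bigl\{(n+p)\sum_{i=1}^m\frac{q_i}{1+q_i}-mn\Bigr\}.$$
Hence (10) says that the derivative of $\ell(t\mathbf 1)$ vanishes at $t=0$. This is necessary for unbiasedness. Conversely, if it vanishes, then (6) and concavity give
$$\ell(\xi)\le\ell(\bar\xi\mathbf 1)\le\ell(0).$$
A concave function is nonincreasing along every ray from a maximum point, which proves part 1.

If $\mathcal A$ is bounded, then $1-\pi$ is the integral of (9) over a subset of $\{\varepsilon I_m\le F\le\varepsilon^{-1}I_m\}$ for some $\varepsilon>0$. It is therefore real analytic in $\xi$, and it is at most a constant multiple of
$$\prod_{i=1}^m\delta_i^{p\beta/2}(\delta_i+\varepsilon)^{-(n+p)\beta/2}.$$
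Hence $\ell(\xi)\to-\infty$ as $\|\xi\|\to\infty$.

If $\ell$ were affine on a segment, then by analyticity it would be affine on the whole line containing that segment. This contradicts the limit just obtained. Thus $\ell$ is strictly concave and has a unique maximum point, which by symmetry has the form $t_0\mathbf 1$. Replacing $\mathcal A$ by $\mathcal A+c\mathbf 1$ replaces $\ell(\xi)$ by $\ell(\xi-c\mathbf 1)$. The resulting test is unbiased exactly when $c=-t_0$, and strict concavity gives the last assertion. ∎

**Corollary 4.** *Let $\beta\in\{1,2,4\}$, $n,p>m-1$ and $0<\alpha<1$. Each of the following tests of size $\alpha$ is unbiased. Its power satisfies $\pi(\xi)\le\pi(\xi')$ for $\xi\prec\xi'$, and is strictly increasing along every ray from $\xi=0$.*

1. *Roy's two-sided test, which accepts when $x_1\le q_m\le q_1\le x_2$. Here $(x_1,x_2)$ is the unique pair in $(0,\infty)^2$ that has size $\alpha$ and satisfies (10).*
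2. *The modified likelihood ratio test, which accepts when $\sum_i\psi(y_i)\le c$, where $\psi(t)=(n+p)\log(1+e^t)-nt$.*
3. *For $n=p$, the test that accepts when $\|y\|\le c$, where $\|\cdot\|$ is any permutation-invariant norm. This includes the test based on the Riemannian distance $\{\sum_i(\log q_i)^2\}^{1/2}$ between $A$ and $B$.*

*Proof.* All three regions are bounded, symmetric and convex. By Theorem 3 and (6), it suffices to show that the pair in part 1 exists and is unique, and that the other two tests are unbiased.

For part 1, Theorem 3 gives exactly one cube $[c,c+w]^m$ satisfying (10) for each width $w>0$. Its null probability is
$$G(w)=\max_c\Pr\nolimits_0(y\in[c,c+w]^m).$$
By Theorem 2, the probability on the right is jointly log-concave in $(c,w)$. Thus $G$ is log-concave, and hence continuous on $(0,\infty)$. It is strictly increasing because the density is positive. It tends to $0$ as $w\to0$, since $y_1$ has a continuous distribution, and it tends to $1$ as $w\to\infty$. Therefore $G(w)=1-\alpha$ has exactly one solution.

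For part 2, we use the argument of [17] along scalar alternatives. The null density of $y$ is proportional to $\exp\{-(\beta/2)\sum\psi(y_i)\}$ with respect to the measure
$$\prod_{i<j}\Bigl|\sinh\frac{y_i-y_j}2\Bigr|^\beta dy.$$
This measure is invariant under translation by $t\mathbf 1$, and $\mathcal A$ is an upper level set of the density. Therefore $\Pr_0(y\in\mathcal A-t\mathbf 1)\le\Pr_0(y\in\mathcal A)$. So $\ell(t\mathbf 1)$ is largest at $t=0$, which gives (10).

For part 3, interchanging $A$ and $B$ shows that $\ell(-\xi)=\ell(\xi)$. An even concave function is largest at the origin. ∎

We next illustrate Corollary 2 for a singular real $F$-matrix with $m=3$, $n=2$ and $p=6$. The terminating series of [15] becomes
$$\Pr(q_1\le x)=u_1u_2u_3\Bigl\{5-\frac53(u_1+u_2+u_3)+\frac13(u_1u_2+u_1u_3+u_2u_3)\Bigr\},\qquad u_i=\frac{x}{x+\delta_i}.$$
The test that rejects when $q_1>9$ has size $0.0450$. Table 1 lists five alternatives with $|\Sigma|=64$.

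**Table 1.** Acceptance probability and power of Roy's test for $m=3$, $n=2$, $p=6$.

| $\delta$ | $\xi/\log2$ | $\Pr(q_1\le9)$ | Power |
|---|---|---|---|
| $(4,4,4)$ | $(2,2,2)$ | 0.6695 | 0.3305 |
| $(8,8,1)$ | $(3,3,0)$ | 0.5414 | 0.4586 |
| $(16,2,2)$ | $(4,1,1)$ | 0.5042 | 0.4958 |
| $(16,4,1)$ | $(4,2,0)$ | 0.4811 | 0.5189 |
| $(64,1,1)$ | $(6,0,0)$ | 0.2136 | 0.7864 |

By (8), the first and last rows give the smallest and largest power over all alternatives with $\Sigma_1\ge\Sigma_2$ and $|\Sigma|=64$. The third row is their midpoint on the logarithmic scale, and $0.5042^2>0.6695\times0.2136$, as log-concavity requires.

Finally, three examples show why the assumptions are needed.

* *Convexity cannot be omitted.* Let $m=2$ in the nonsingular case, and accept when Pillai's trace $\sum q_i/(1+q_i)$ is at most $c$, where $1<c<2$. For $\xi=(t,-t)$, we have $q_2\to0$ in probability as $t\to\infty$. The acceptance probability tends to one, so (6) fails.
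* *Monotonicity cannot be omitted in the singular case.* For $n=1$, $m\ge2$ and $p>m+1$, the expectation of the log-linear function $e^{y_1}$ is proportional to $\sum e^{\xi_i}$, which is not log-concave. Hence the conclusion of Theorem 2 fails for $f=\min(e^{y_1},c)$ when $c$ is large.
* *The logarithm cannot be replaced by a power.* For a bounded region as in Theorem 3 and $\Sigma=\delta I_m$, the density (9) shows that the acceptance probability decays like a power of $\delta$, both as $\delta\to0$ and as $\delta\to\infty$. It is therefore not log-concave in $\delta^r$ for any $r\ne0$.

## 5 Conclusion

In this study, we proved that expectation under a beta $F$-matrix carries symmetric log-concave functions of the logarithmic sample roots to log-concave functions of the logarithmic population roots. The result holds for $\beta=1,2,4$ whenever the denominator is nonsingular. If the numerator is singular, the function must also be nonincreasing. It gives the log-concavity of the distribution function of the largest eigenvalue, sharp power bounds for a given determinant, and, in the nonsingular case, a necessary and sufficient condition for the unbiasedness of tests in this class. The proof does not cover three or more populations, or the ratio of two singular Wishart matrices.
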